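# Most Activation Functions Can Run a Turing Machine in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks of fixed size have been known to be Turing complete since the 1990s, but the proofs rely on discrete time. For the standard continuous-time model with tanh, sigmoid or ReLU units, existing constructions cover finite automata, finite time horizons, or networks that grow with the input. We prove that one finite network with rational weights and bounded states is enough. It simulates $T$ steps of a Turing machine that uses $S$ cells in time $O(TS)$. More generally, a piecewise smooth activation function admits such simulations if and only if it is not affine. As a consequence, continuous-time tanh and sigmoid networks decide in polynomial time exactly $\mathsf P$ with rational weights and exactly $\mathsf{P/poly}$ with real weights.

## 1 Introduction

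The continuous-time recurrent neural network (CTRNN)

$$\dot h=-h+W\phi(h)+b,\qquad h\in\mathbb R^N, \tag{1}$$

is a basic model in machine learning and theoretical neuroscience [8, 10]. The computational power of its discrete-time counterpart is classical: a finite network with saturated linear units [20] or sigmoids [12] can simulate any Turing machine. To our knowledge, it has remained open whether this is true of (1) for any of the common activation functions. A recent survey still points out that the classical universality results for recurrent networks concern discrete time [22].

Universal approximation does not answer the question. A CTRNN can imitate any smooth vector field on a compact set up to a small uniform error [8]. However, a bounded system that tolerates a fixed uniform error cannot be universal [2, 16]. Unbounded memory requires errors that tend to zero during the computation, while the neurons and weights stay the same.

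Our starting point is an idea from the theory of strong lottery tickets. Burkholz [5, Lemma 2.4, Thms. 2.5 and 2.6] passes signals through an almost arbitrary activation function by scaling them down until the function is nearly linear. The intercept is cancelled by a second neuron of opposite sign. Higher accuracy then costs a smaller scale but no additional neurons. In [5], the scale is fixed by the initial weights.

We make the scale part of the state. A vector $x$ is stored as $u\cdot(1,x)$ with a tiny $u>0$, which the network lowers whenever it needs more memory. The curvature of $\phi$ then causes errors of order $u$ in $x$. Errors of constant relative size, such as an imperfect cancellation of the leak $-h$, affect only $u$, and $u$ is reset in every step.

**Contributions.**

1. We prove that finite CTRNNs with rational weights are Turing complete for tanh, sigmoids, GELUs, ReLUs and many other activation functions. States are bounded, the output has a constant margin, and the running time is at most quadratic in that of the machine.
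2. We classify all piecewise smooth activation functions. Only the affine ones fail.
3. We determine the polynomial-time power of tanh and sigmoid CTRNNs, and show that reachability is undecidable for one fixed network.

**Related Literature.** Siegelmann and Sontag [19, 20] obtained $\mathsf{P/poly}$ and $\mathsf P$ for saturated linear networks in discrete time. We use their encodings of stacks and advice. Kilian and Siegelmann [12] and Koiran [13] treat other activation functions in discrete time by simulating counter machines, with exponential slowdown. Their counters are already stored as very small signals.

The closest results for CTRNNs are due to Šíma and Orponen [21], who use families of networks of growing size, and to Ashwin and Postlethwaite [1], who realize finite-state machines. Differential equations with a *polynomial* right-hand side are Turing complete [9], even on a sphere [6], and they characterize $\mathsf P$ [3]. These results transfer to activation functions like $x^2$ that multiply exactly, but give no construction for tanh, sigmoids or ReLUs.

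We borrow three further tools: products as finite differences of the activation function [14, 15], registers that take turns in approaching a target [4], and sequencing by cyclic inhibition [17].

## 2 Constructing Universal Networks

We first show that a CTRNN can perform one step of a discrete computation with error polynomially small in $\rho$, in time $O(\ln(1/\rho))$. Here $\rho$ is one of the stored numbers, so the computation controls its own accuracy. We then show that a Turing machine tolerates these errors.

**Background and Notation.** Throughout, $\phi$ is locally Lipschitz, so solutions of (1) are unique. We call $\phi$ *piecewise smooth* if it is also $C^\infty$ outside a finite set. We write $\|\cdot\|$ for the maximum norm and $[t]_+=\max\{t,0\}$. The constants $C$ and those in $O(\cdot)$ may depend on the machine and on $W,b,\phi$, but not on the initial state.

A word $w\in\{0,1\}^*$ has the value $\operatorname{code}(w)=\sum_{j=1}^{|w|}(2w_j+1)4^{-j}$. Similarly to [3], it enters through the initial state

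$$h(0)=E\big(\operatorname{code}(w),4^{-|w|}\big),$$

where $E$ is a fixed polynomial map. The output $o(t)$ is a fixed affine function of $h(t)$. A network is *rational* if $W$, $b$, $E$ and the output map have rational coefficients.

**Definition 2.1 (Simulation).** A CTRNN *simulates* a deterministic multitape Turing machine $\mathcal M$ if the trajectories of all words stay in one compact set and the following holds for every $w$.

- If $\mathcal M$ accepts $w$ within $T$ steps and $S$ cells, where $T,S>|w|$, then $o(t)\ge 2/3$ for all $t\ge CTS$.
- If $\mathcal M$ does not accept $w$, then $o(t)\le1/3$ for all $t\ge0$.
- Both statements also hold with rejection in place of acceptance and $-o$ in place of $o$.

**Vector Fields with One Hidden Layer.** It suffices to construct a system

$$\dot v=-v+W_2\,\phi(W_1v+c)+c_0. \tag{2}$$

Indeed, $h=W_1v+c$ then solves (1) with $W=W_1W_2$ and $b=c+W_1c_0$. After adding neurons without outgoing weights, $W_1$ is injective, so $v$ is an affine function of $h$.

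**Stack Programs.** We replace $\mathcal M$ by a program with finitely many control states and binary stacks. Initially, one stack holds $w$ and the others are empty. The value of a stack is the code of its content, read from the top. It is $0$ for an empty stack, lies in $[1/4,1/2]$ if the top letter is $0$, and lies in $[3/4,1]$ if it is $1$.

In state $q$, the program compares the value of a stack $j(q)$ with a threshold $\theta_q\in\{1/8,5/8\}$. The difference has modulus at least $1/8$. Depending on its sign $s$, the program changes state and pushes or pops at most one known letter. The states $\mathrm{acc}$ and $\mathrm{rej}$ are never left.

Let $q_n$, $s_n$ and $H_n$ be the state, the sign and the total height of the stacks in step $n$. Appendix A arranges that a halting computation reaches $\mathrm{acc}$ or $\mathrm{rej}$ after $O(T)$ steps with $H_n=O(S)$ until then, and that for every input

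$$\textstyle\sum_{n\ge0}4^{-H_n}\le C. \tag{3}$$

For a small rational $r_*>0$, we represent step $n$ by

$$\xi^{(n)}=(\text{unit vector of }q_n,\ \text{stack values},\ r_n)\in[0,1]^d,\qquad r_n=r_*4^{-H_n}.$$

For $x\in\mathbb R^d$, we denote the control coordinates by $x_q$, the stack coordinates by $x_j$, and the last coordinate by $\rho(x)$.

We have $\xi^{(n+1)}=L_{q_n,s_n}(\xi^{(n)})$ for rational affine maps $L_{q,s}$ that do not depend on $r_*$. They overwrite the control coordinates with the unit vector of the next state. Pushing the letter with digit $\nu\in\{1,3\}$ maps $(x_j,\rho)$ to $((x_j+\nu)/4,\rho/4)$. Popping it maps $(x_j,\rho)$ to $(4x_j-\nu,4\rho)$.

### 2.1 Accuracy from Scale

#### 2.1.1 Activation Functions

**Assumption 2.2 (Activation function).** There is an open interval on which $\phi$ is $C^\infty$ and not a polynomial.

Examples are tanh, sigmoids, softplus, GELUs, SiLUs, ELUs and the sine. We extend the representation of the identity in [5] to products, and measure the error in relative terms.

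**Lemma 2.3 (Representation of products).** Let $\phi$ fulfill Assumption 2.2. For every $m\ge1$ and $\epsilon>0$, some network with one hidden layer and rational parameters computes $v_1\cdots v_m\,G_m(v)$ on $[-6,6]^m$, where $G_m$ is Lipschitz and $|G_m-1|\le\epsilon$.

*Proof.* The interval contains a rational $c$ with $\phi^{(m)}(c)\neq0$. For small $\delta>0$, applying the fundamental theorem of calculus $m$ times gives

$$\sum_{J\subseteq\{1,\dots,m\}}(-1)^{m-|J|}\phi\Big(c+\delta\sum_{j\in J}v_j\Big)=\delta^m v_1\cdots v_m\int_{[0,1]^m}\phi^{(m)}\big(c+\delta\langle t,v\rangle\big)\,dt.$$

Choose a small rational $\delta$ and multiply by a rational number close to $1/(\delta^m\phi^{(m)}(c))$. ∎

For small arguments, all monomials of degree $m$ receive the *same* factor $G_m(0)$, up to $O(\|v\|)$. A homogeneous polynomial map is therefore evaluated with an inexact length but an increasingly exact direction.

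#### 2.1.2 A Relay of Three Registers

Let polynomial maps $R_i^+,R_i^-:\mathbb R^d\to\mathbb R^d$ and polynomials $Q_i:\mathbb R^d\to\mathbb R$ be given for $i\in\mathbb Z_3$. If register $i-1$ holds a vector $x$ and a sign $\sigma$, we want register $i$ to receive $R_i^\sigma(x)$ and the sign of $Q_i(x)$.

Register $i$ consists of two *blocks* $z_i^+,z_i^-\in\mathbb R^{d+1}$ with sum $z_i$, and a *pilot* $p_i\in\mathbb R$. The blocks carry the data and always remain tiny. The pilot carries the sign. It grows at nearly the same rate as the data but has a head start, and it stops their growth when it reaches constant size.

Fix an integer $k\ge11$ that exceeds the degrees of all $R_i^s$ and $Q_i$ by at least $10$, and put $\eta=1/(1000k)$. We define homogeneous polynomials of degree $k$ by

$$P_i^s\big(u(1,x)\big)=u^k\rho(x)^{10}\big(1,R_i^s(x)\big),\qquad \widetilde Q_i\big(u(1,x)\big)=u^kQ_i(x).$$

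The factor $\rho(x)^{10}$ creates the pilot's head start. With the inhibition $I(t)=8\min\{1,[t-1]_+\}$, the intended growth rates are

$$A_i=\min\{1,4-|p_i|\}-I(|p_{i+1}|),\qquad A_i^s=A_i-I(-s\,p_{i-1}).$$

Thus a large pilot erases the preceding register, and its sign selects a block of the following one.

A last variable $y$ stores the answer. Its drift $B$ is the odd piecewise linear function through $(0,0)$, $(1,-1)$, $(2,1)$ and $(5,-9)$, continued linearly.

**Lemma 2.4 (Realization).** Let $\phi$ fulfill Assumption 2.2. There is a system (2) that, for $|p_i|,|y|\le6$ and $\|z_i^s\|\le3$, takes the form

$$\begin{aligned}
\dot p_i&=a_i\,p_i+f_i(z_{i-1}),\\
\dot z_i^s&=a_i^s\,z_i^s+F_i^s(z_{i-1})+O(\|z_i^s\|^2),\\
\dot y&=B(y)+I(p_2)-I(p_0)+e.
\end{aligned}\tag{4}$$

Here $a_i,a_i^s,e$ are continuous scalar functions of the state within $\eta$ of $A_i,A_i^s,0$, respectively. The *feeds* $f_i$ and $F_i^s$ arise from $\widetilde Q_i$ and $P_i^s$ by multiplying each monomial by $\kappa+O(\|z_{i-1}\|)$, for one constant $\kappa\in[1/2,2]$. The system is rational if the $R_i^s$ and $Q_i$ are.

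*Proof.* Approximate $1+A_i$, $1+A_i^s$ and $y+B(y)+I(p_2)-I(p_0)$ within $\eta/2$ on the box by rational polynomials $\widehat A_i(p)$, $\widehat A_i^s(p)$ and $\widehat B(y,p)$. Consider the polynomial system

$$\dot p_i=-p_i+\widehat A_ip_i+\widetilde Q_i(z_{i-1}),\qquad \dot z_i^s=-z_i^s+\widehat A_i^sz_i^s+P_i^s(z_{i-1}),\qquad \dot y=-y+\widehat B. \tag{5}$$

Keep the leading leak terms. Replace every other monomial of degree $m\geq 1$ by the network of Lemma 2.3, using the same $G_m$ each time. The feeds have the stated form with $\kappa=G_k(0)$.

If $\zeta$ is a coordinate of $z_i^s$, a monomial $p_{j_1}\cdots p_{j_l}\zeta$ becomes

$$p_{j_1}\cdots p_{j_l}\,G_{l+1}(p_{j_1},\dots,p_{j_l},0)\,\zeta+O(\zeta^2).$$

The coefficient of $\zeta$ is the same for all coordinates of the block. Summing over the monomials and including the leak defines the scalar $a_i^s$. The monomials of $\widehat A_ip_i$ remain divisible by $p_i$, which defines $a_i$. For small $\epsilon$, the replacements change the rates and $\dot y$ by at most $\eta/2$. ∎

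**Definition 2.5 (Loaded register).** Register $i$ is *loaded with* $(x,\sigma)$ if, with $\rho=\rho(x)>0$ and $\tau=\operatorname{sign}p_{i-1}$:

- **(L1)** $3\le|p_{i-1}|\le5$ and $\|z_{i-1}^\pm\|\le\rho^8$;
- **(L2)** $\rho^{11}\le\sigma p_i\le\rho^9$, $\ z_i^\tau=u(1,x)$ with $\rho^{11}\le u/|p_i|\le\rho^9$, and $\|z_i^{-\tau}\|\le\rho^{40}$;
- **(L3)** $|p_{i+1}|\le\rho^{15k}$ and $\|z_{i+1}^\pm\|\le\rho^{15k}$.

**Theorem 2.6 (Relay step).** For every system of the form (4), there is $\rho_*>0$ with the following property. Assume that at time $0$ register $i$ is loaded with $(x,\sigma)$, that $|y|\le5$, and that

$$\|x\|\le2,\qquad \rho=\rho(x)\le\rho_*,\qquad |Q_{i+1}(x)|\ge1,\qquad \rho/5\le\rho\big(R_{i+1}^\sigma(x)\big)\le5\rho.$$

Then at some time $t^*\in[1,20k\ln(1/\rho)]$, register $i+1$ is loaded with $(x',\operatorname{sign}Q_{i+1}(x))$, where

$$x'=R_{i+1}^\sigma(x)+O(\rho^5).$$

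On $[0,t^*]$, all coordinates lie in $[-5,5]$, and we have $\tau p_{i-1}\ge-1$, $\sigma p_i>0$ and $|p_{i+1}|\le1$. On $[t^*-1,t^*]$, we have $\sigma p_i\ge2$.

*Proof Outline.* Register $i$ grows until its pilot saturates, at which point its data have size roughly $\rho^{10}$. This pilot erases register $i-1$, which releases register $i+1$. The feed into register $i+1$ varies greatly in size but hardly in direction, so its integral has the right direction regardless of the exact timing. While register $i+1$ grows, register $i-1$ has time to decay. The rate errors accumulate to factors of at most $\rho^{\pm0.05}$, which the ranges in Definition 2.5 absorb. Appendix B.1 gives the full proof. ∎

### 2.2 Activation Functions with a Kink

ReLUs have no curvature from which to build products. On the other hand, they can freeze a register exactly, which leads to a simpler relay.

We now use three vectors $z_0,z_1,z_2$, where $z_0\in\mathbb R^d$, and pilots $p_i\in[0,1]$. Given affine maps $\Lambda_i$ and a constant $K$, put $g_i=2K(1-p_i)$ and $\operatorname{sat}(t)=[t]_+-[t-1]_+$. Consider

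$$\begin{aligned}
\dot z_i&=[\Lambda_i(z_{i-1})-g_i]_+-[z_i-g_i]_+,\\
\dot p_i&=-p_i+\operatorname{sat}\big(1.1\,p_i-20\,p_{i+1}+\rho(z_0)\big),
\end{aligned}\tag{6}$$

where the first line is read coordinatewise. Since $t=[t]_+-[-t]_+$, this is a system (2) with ReLUs. The pilots stay in $[0,1]$.

**Theorem 2.7 (Relay step for ReLUs).** Let $r>0$ be small enough. Assume that at time $0$

$$p_i=1/2,\qquad p_{i-1}\le1/4,\qquad p_{i+1}\le\sqrt r,$$

and put $z^*=[\Lambda_i(z_{i-1}(0))]_+$. Assume also that, whenever $z_i$ lies coordinatewise between $z_i(0)$ and $z^*$ and the other registers have their initial values, all $z_j$ have entries in $[0,K]$, all $\Lambda_j(z_{j-1})$ have entries at most $K$, and $\rho(z_0)\in[r/9,9r]$.

Then at some time $t^*\in[1,12\ln(1/r)]$,

$$p_{i+1}=1/2,\qquad p_i\le1/4,\qquad p_{i-1}\le\sqrt r/2,\qquad \|z_i-z^*\|\le r^3.$$

Until then, each coordinate of $z_i$ moves monotonically towards that of $z^*$, and the other two vectors are constant.

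*Proof Outline.* A register is frozen while its pilot is at most $1/2$. The pilot $p_{i+1}$ grows slowly and needs time at least $4\ln(1/r)$ to disturb $p_i$. Meanwhile, $p_i$ approaches $1$ and $z_i$ approaches $z^*$ exponentially fast. See Appendix B.2. ∎

### 2.3 Existence of Universal Networks

Every pop multiplies earlier errors by $4$. The choice of $r_n$ compensates for this.

**Lemma 2.8 (Error propagation).** Let $r_*$ be small enough and $x^{(0)}=\xi^{(0)}$. Assume that for all $l<n$, coordinatewise,

$$|x^{(l+1)}-\xi^{(l+1)}|\le|L_{q_l,s_l}(x^{(l)})-\xi^{(l+1)}|+r_l^2. \tag{7}$$

Then $x^{(n)}$ is *accurate*: it is within $16r_n^2$ of $\xi^{(n)}$ in the control coordinates, within $1/32$ in the stack coordinates, and $\rho(x^{(n)})\in[r_n/2,2r_n]$.

*Proof.* The control coordinates are overwritten, so their error is at most $r_{n-1}^2\le16r_n^2$.

An error that enters a stack in step $l$ is later multiplied by $4$ to the power of the net number of pops. This number is at most $H_{l+1}\le H_l+1$. By (3), the total error is at most $\sum_l4^{H_l+1}r_l^2\le Cr_*^2$.

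An error that enters the last coordinate in step $l$ is multiplied by $r_n/r_{l+1}$. Relative to $r_n$, these errors sum to at most $\sum_l r_l^2/r_{l+1}\le4\sum_lr_l\le Cr_*$. ∎

**Theorem 2.9 (Turing completeness).**

1. If $\phi$ fulfills Assumption 2.2 or is the ReLU, every Turing machine is simulated by a rational CTRNN with activation function $\phi$.
2. Let $\phi$ be piecewise smooth. Every Turing machine is simulated by a CTRNN with activation function $\phi$ if and only if $\phi$ is not affine.

*Proof Outline.* One round of three relay steps executes one instruction, with an error that satisfies (7), in time $O(H_n+1)$. A non-affine piecewise smooth function has a non-polynomial piece, a polynomial piece of degree at least two, or a kink between two affine pieces. These cases use (4), (5) and (6), respectively. See Appendix B.3. ∎

We say that a network *decides a language in polynomial time* if, for all $t$ beyond a polynomial in $|w|$, we have $o(t)\ge2/3$ on members and $o(t)\le-2/3$ on non-members.

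**Corollary 2.10.** Let $\phi$ be tanh or the logistic sigmoid.

1. The languages decided in polynomial time are exactly $\mathsf P$ for rational CTRNNs and exactly $\mathsf{P/poly}$ for real CTRNNs.
2. For one fixed rational CTRNN and one fixed half-space, it is undecidable whether the trajectory of a given rational initial state enters the half-space.

The proof is in Appendix B.4.

## 3 Discussion

Finite CTRNNs can perform arbitrary computations with bounded states and at most quadratic running time. For smooth activation functions, the principle from [5] that scale can replace width supplies the unbounded accuracy that universal approximation lacks.

These are existence results, and we report no experiments. They assume noiseless real states, which bounded universal systems cannot avoid [2, 16]. They also use exact relations between weights, such as the alternating signs in Lemma 2.3, and we have not tried to minimize the number of neurons. We leave open whether the factor $S$ in the running time can be removed, and we have not treated inputs that arrive as a stream.

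## Appendix A: Stack Programs

Represent each tape by two stacks and each tape symbol by a fixed number of bits. Converting the input takes $O(|w|)$ instructions, and each step of $\mathcal M$ takes $O(1)$.

Between consecutive instructions, increment a binary counter. It is kept on an extra stack with its lowest digit on top, and a second extra stack holds digits during a carry. This costs amortized constant time. While the counter has $l$ digits, the program executes $O(2^l)$ instructions, each with $H_n\ge l-1$. These steps contribute at most $\sum_lO(2^l)4^{1-l}=O(1)$ to (3).

In the states $\mathrm{acc}$ and $\mathrm{rej}$, the program stops counting and pushes one letter in every step. This contributes at most $4/3$ to (3).

A halting computation does not repeat a configuration, so $\ln T=O(S)$ for its exact running time $T$. Hence $H_n=O(S)$ until the program reaches $\mathrm{acc}$ or $\mathrm{rej}$.

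## Appendix B: Proofs

### B.1 Proof of Theorem 2.6

Rename the registers $i-1,i,i+1$ as $0,1,2$, and write $R=R^\sigma_{i+1}$ and $Q=Q_{i+1}$. Put $D=\ln(1/\rho)$ and $\ell=20kD$, so that $e^{2\eta\ell}=\rho^{-0.04}$. All estimates assume that $\rho_*$ is small enough.

Let $t^*$ be the first time at which one of the following happens:

- $t=\ell$;
- some block has norm $\rho^7$;
- $|p_2|=\rho^{10}$.

All statements below concern $[0,t^*]$. There, every feed has norm at most $C\rho^{7k}\le\rho^{70}$. The pilots and $y$ cannot leave $[-5,5]$, because their derivatives point inwards at $\pm5$. Thus (4) applies throughout.

For a rate $a$, we call $\Gamma(t',t)=\exp\int_{t'}^ta$ its *propagator*. For a block $z$ with feed $F$, define

$$\bar z(t)=\Gamma(0,t)z(0)+\int_0^t\Gamma(t',t)F(t')\,dt',\qquad \mu(t)=\Gamma(0,t)\|z(0)\|+\int_0^t\Gamma(t',t)\|F(t')\|\,dt'.$$

The quadratic term in (4) is at most $C\rho^7\|z\|$, and $\mu(t)/\Gamma(0,t)$ is nondecreasing. Grönwall's inequality for $\|z(t)\|/\Gamma(0,t)$ gives $\|z(t)\|\le e^{C\rho^7\ell}\mu(t)$. Inserting this into the variation of constants formula yields

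$$\|z(t)\|\le2\mu(t),\qquad\|z(t)-\bar z(t)\|\le\rho^6\mu(t). \tag{8}$$

**Step 1: The pilots $p_0$ and $p_1$.** Since $|p_2|\le1$, register $1$ is not inhibited by its successor. While $|p_1|\ge\rho^{11}$,

$$\tfrac{d}{dt}\ln|p_1|=a_1+O(\rho^{59}), \tag{9}$$

which is within $2\eta$ of $\min\{1,4-|p_1|\}$. So $|p_1|$ increases whenever it is at most $3$. In particular, $\sigma p_1\ge\rho^{11}$ throughout.

Let $t_1$ be the first time with $|p_1|=1$, or $\infty$ if there is none. By (9), $\min\{t_1,t^*\}\le12D$. Moreover, $|p_1|\ge2$ from $t_1+1$ on, and $|p_1|\ge3$ from $t_1+2$ on.

Until $t_1$, register $0$ is not inhibited, so $\tau p_0\in[3,5]$. Its three rates are always at most $1+\eta$, and they are at most $-6$ from $t_1+1$ on. Their propagators therefore satisfy

$$\Gamma(t',t)\le Ce^{-6(t-t')}\qquad(t_1\le t'\le t). \tag{10}$$

Variation of constants gives $\tau p_0\ge-C\rho^{70}\ge-1$ throughout. It also gives $|p_0(t)|\le5e^{-6(t-t_1-1)}+\rho^{70}\le1$ for $t\ge t_1+2$.

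**Step 2: Register 0 stays small.** For $t'\le t\le t_1$, the bound $|p_0|\in[3,5]$ implies $\int_{t'}^ta_0\le\ln(5/3)+\ell\rho^{70}\le1$. The block rates are at most $a_0+2\eta$. Together with (10), this bounds the propagators of both blocks by $C\rho^{-0.04}$. By (8),

$$\|z_0^\pm\|\le 2\mu\le C\rho^{-0.04}(\rho^8+\ell\rho^{70})\le\rho^{7.9}.$$

**Step 3: Register 1 keeps its direction.** Since $\tau p_0\ge-1$, we have $A_1^\tau=A_1\ge A_1^{-\tau}$. Put $u(t)=u\exp\int_0^ta_1^\tau$. From $|a_1^\tau-a_1|\le2\eta$, (9) and (L2), we get

$$\rho^{11.05}\le u(t)/|p_1(t)|\le\rho^{8.95},\qquad\text{hence}\qquad\rho^{23}\le u(t)\le\rho^{8.9}. \tag{11}$$

The block $z_1^\tau$ has the propagator $u(t)/u(t')$, so its feed contributes at most $u(t)\ell\rho^{47}$. The propagator of $z_1^{-\tau}$ is at most $\rho^{-0.04}u(t)/u(t')$. By (8), that block has norm at most $2\rho^{-0.04}u(t)(\rho^{17}+\ell\rho^{47})\le u(t)\rho^{16}$. Applying (8) to $z_1^\tau$ as well gives

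$$z_1(t)=u(t)\big((1,x)+O(\rho^6)\big),\qquad\|z_1^\pm(t)\|\le3\rho^{8.9}. \tag{12}$$

In particular, the last coordinate of $z_1(t)$ is $u(t)\rho\,(1+O(\rho^5))$. Each monomial of $P_2^\sigma$ contains this coordinate at least ten times and thus has size $O(u(t)^k\rho^{10})$. With $\beta(t)=\kappa u(t)^k$, the form of the feeds in Lemma 2.4 gives

$$F_2^\sigma(z_1(t))=\beta(t)\rho^{10}\big((1,R(x))+O(\rho^5)\big),\qquad f_2(z_1(t))=\beta(t)\big(Q(x)+O(\rho^5)\big). \tag{13}$$

By (11), $\beta\le\rho^{8k}$ throughout, and $\beta\ge\rho^{12k}$ from $t_1$ on.

**Step 4: Register 2 receives the result.** Since $\sigma p_1>0$, we have $A_2^\sigma=A_2$. By Step 1, this rate equals $-7$ until $t_1$, lies in $[-7,1]$ on $[t_1,t_1+2]$, and equals $1$ afterwards. The rate $A_2^{-\sigma}$ is always at most $1$, and it is at most $-7$ outside $[t_1,t_1+1]$.

It follows from (L3) and (8) that $z_2^{-\sigma}=O(\rho^{70})$ throughout, and that $p_2$ and $z_2^\sigma$ are $O(\rho^{70})$ until $t_1+2$. Together with Steps 1 to 3, this excludes all three stopping conditions up to time $\min\{t^*,t_1+2\}$. Hence $t_1\le12D$ and $t^*>t_1+2$.

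Let $\Gamma$ and $\Gamma'$ be the propagators of $a_2$ and $a_2^\sigma$, and put

$$V(t)=\int_0^t\Gamma(t',t)\beta(t')\,dt',\qquad V'(t)=\int_0^t\Gamma'(t',t)\beta(t')\,dt'.$$

Then $\rho^{0.04}\le V'/V\le\rho^{-0.04}$.

For $t'\le t_1+1$ we have $\Gamma(0,t')\le3$. Integrating over $[t_1,t_1+1]$ gives $V(t)\ge\rho^{12k}\Gamma(0,t)/3$ for $t\ge t_1+1$, and likewise for $V'$. So the initial values from (L3) contribute at most $\rho^{30}V$ to $p_2$ and at most $\rho^{30}V'$ to $\bar z_2^\sigma$. By (8) and (13), for $t\ge t_1+1$,

$$p_2(t)=V(t)\big(Q(x)+O(\rho^5)\big),\qquad z_2^\sigma(t)=\rho^{10}V'(t)\big((1,R(x))+O(\rho^5)\big). \tag{14}$$

As $|Q(x)|\ge1$ and $|p_2|\le\rho^{10}$, we obtain $V\le2\rho^{10}$ and $\|z_2^\sigma\|\le\rho^{19}$. Thus no block reaches norm $\rho^7$.

**Step 5: Duration.** We have $\rho^{12k}/C\le V(t_1+2)\le C\rho^{8k}$. From then on, $\dot V=a_2V+\beta$ with $|a_2-1|\le\eta$, so

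$$C^{-1}\rho^{12k}e^{(1-\eta)(t-t_1)}\le V(t)\le C\rho^{8k}e^{(1+\eta)(t-t_1)}.$$

The lower bound and $V\le2\rho^{10}$ give $t^*\le t_1+13kD<\ell$. The only remaining stopping condition is $|p_2(t^*)|=\rho^{10}$. Then $V(t^*)\ge\rho^{10}/C$, and the upper bound gives $t^*-t_1\ge6kD$.

**Step 6: The new state.** By (14), $z_2^\sigma(t^*)=u'(1,x')$ with

$$x'=R(x)+O(\rho^5),\qquad\rho^{10.1}\le u'/|p_2(t^*)|\le\rho^{9.9},$$

and $p_2(t^*)$ has the sign of $Q(x)$. The hypothesis on $R$ gives $\rho(x')\in[\rho/6,6\rho]$. We check Definition 2.5 with $\rho(x')$ in place of $\rho$.

- (L1) follows from $\sigma p_1(t^*)\in[3,5]$ and (12). The new value of $\tau$ is $\sigma$.
- (L2) follows from the last display, $|p_2(t^*)|=\rho^{10}$ and $z_2^{-\sigma}=O(\rho^{70})$.
- For (L3), the feeds into register $0$ are $O(\|z_2\|^k)=O(\rho^{19k})$. By (8) and (10), its pilot and blocks at time $t^*$ are at most $Ce^{-6(t^*-t_1)}+C\rho^{19k}\le\rho^{18k}\le\rho(x')^{15k}$.

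The remaining claims about the pilots follow from Step 1 and the definition of $t^*$. ∎

### B.2 Proof of Theorem 2.7

Write $\varrho(t)$ for the term $\rho(z_0(t))$ in (6), and then rename the registers $i-1,i,i+1$ as $0,1,2$. Put $D=\ln(1/r)$. Let $t^*$ be the first time at which $p_0$ or $p_2$ equals $1/2$.

**The registers.** Until $t^*$ we have $g_0,g_2\ge K$, so the hypotheses make the right-hand sides for $z_0$ and $z_2$ vanish. A coordinate $\zeta\ge0$ of $z_1$ with target $\zeta^*\ge0$ obeys

$$\dot\zeta=\max\{\zeta^*,g_1\}-\max\{\zeta,g_1\}.$$

It therefore moves monotonically towards $\zeta^*$, and

$$\tfrac d{dt}|\zeta-\zeta^*|\le-|\zeta-\zeta^*|+g_1. \tag{15}$$

By uniqueness of solutions, this describes the registers on all of $[0,t^*]$. In particular, $\varrho\in[r/9,9r]$ there.

**The pilots.** Every pilot satisfies $\dot p\le p/10+9r$. Let $t_1$ be the first time with $p_2=10^{-3}$. Since $p_2(0)\le\sqrt r$, we have $t_1\ge5D-C\ge4D$.

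On $[0,t_1]$, whenever $p_1\ge1/2$, the argument of $\operatorname{sat}$ for $p_1$ is at least $p_1+0.03$. Hence $\dot p_1\ge\min\{0.03,1-p_1\}$. So $p_1\ge1/2$ and $g_1\le Ce^{-t}$ on this interval. The argument for $p_0$ is then negative, so $p_0\le e^{-t}/4$.

From time $D+C$ until $t_1$, we have $20p_0\le r/18$ and thus $\dot p_2\ge p_2/10+r/18$. This gives $t_1\le11D+C$. By (15),

$$\|z_1(4D)-z^*\|\le C(1+D)r^4\le r^3,$$

and this distance does not increase before $t^*$.

Finally, $p_0(t_1)\le r^4$. So $p_0=O(r)$ between $t_1$ and $\min\{t^*,t_1+70\}$, where consequently $\dot p_2/p_2=1/10+O(r)$. As $10\ln500<70$, the pilot $p_2$ reaches $1/2$ at $t^*\le t_1+70\le12D$, and $p_0(t^*)\le\sqrt r/2$.

During the last ten time units before $t^*$, we have $p_2\ge1/10$, which makes the argument for $p_1$ negative. Hence $p_1(t^*)\le e^{-10}\le1/4$. ∎

### B.3 Proof of Theorem 2.9

In each case, we fix the vector field first and choose $r_*$ afterwards. This is possible because $r_*$ enters only the initial state.

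**Case 1: $\phi$ fulfills Assumption 2.2.** Let $\chi(t)=3t^2-2t^3$. Apply Lemma 2.4 to

$$\begin{aligned}
R_1^\pm(x)&=x,& Q_1(x)&=16\textstyle\sum_qx_q\,(x_{j(q)}-\theta_q),\\
R_2^s(x)&=\textstyle\sum_q\chi(x_q)L_{q,s}(x),& Q_2(x)&=4x_{\mathrm{acc}}-2,\\
R_0^\pm(x)&=x,& Q_0(x)&=4x_{\mathrm{rej}}-2.
\end{aligned}$$

Start with $p_2=-4$, $p_0=-r_0^{10}$, $z_0^-=r_0^{20}(1,\xi^{(0)})$, and all other coordinates zero. This state is a rational polynomial in $\operatorname{code}(w)$ and $4^{-|w|}$, and register $0$ is loaded with $(\xi^{(0)},-)$.

Suppose that register $0$ is loaded with an accurate vector $x^{(n)}$ and some sign. We apply Theorem 2.6 three times.

1. The tested coordinate differs from its threshold by at least $3/32$. So $|Q_1(x^{(n)})|\ge1$, and its sign is $s_n$. Register $1$ receives $s_n$ and $x'=x^{(n)}+O(r_n^5)$.
2. Since $\chi'(0)=\chi'(1)=0$, we have $\chi(x'_q)=\mathbf 1[q=q_n]+O(r_n^4)$. Thus $R_2^{s_n}(x')=L_{q_n,s_n}(x^{(n)})+O(r_n^4)$, which also verifies the hypothesis on $\rho$. Register $2$ receives this vector up to $O(r_n^5)$. We have $|Q_2(x')|\ge1$, with positive sign exactly if $q_n=\mathrm{acc}$.
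3. Likewise, register $0$ receives $x^{(n+1)}=L_{q_n,s_n}(x^{(n)})+O(r_n^4)$, with positive sign exactly if $q_{n+1}=\mathrm{rej}$.

For small $r_*$, the error is at most $r_n^2$. So (7) holds, and Lemma 2.8 continues the induction. Each round takes time between $3$ and $O(\ln(1/r_n))=O(H_n+1)$. The trajectory therefore exists for all times and stays in a fixed box.

We use the output $o=y/3$. If $\mathcal M$ does not accept, register $2$ only ever has the sign $-$. Theorem 2.6 then gives $p_2\le1$ at all times, so $I(p_2)=0$. At $y=1$ we have $\dot y\le-1+\eta<0$, and thus $o\le1/3$ forever. Symmetrically, if $\mathcal M$ does not reject, then $I(p_0)=0$ and $y\ge-1$ forever.

If $\mathcal M$ accepts, then within time $O(TS)$ there is a unit interval on which $p_2\ge2$. On it, $\dot y\ge6$ while $y\in[-1,2]$, so $y$ reaches $2$. At $y=2$ we always have $\dot y\ge1-\eta>0$. Hence $o\ge2/3$ from then on. Rejection is symmetric.

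**Case 2: $\phi$ is the ReLU.** We use (6), where the three layers $z_{i-1}\mapsto[\Lambda_i(z_{i-1})]_+$ are as follows.

- Layer $1$ copies $x\ge0$. It also computes $\pi_q=[2-4x_q]_+$ and $\pi_{q,s}=[-16s(x_{j(q)}-\theta_q)]_+$ for all $q,s$.
- Layer $2$ computes the vectors $[L_{q,s}(x)-10(\pi_q+\pi_{q,s})]_+$, one for each pair $(q,s)$.
- Layer $0$ adds these vectors.

Let $x^{(n)}\ge0$ be accurate. Then $\pi_q+\pi_{q,s}$ vanishes for $(q,s)=(q_n,s_n)$ and is at least $1$ otherwise. As all entries of $L_{q,s}$ are at most $8$ on $[0,2]^d$, the three layers map $x^{(n)}$ to $[L_{q_n,s_n}(x^{(n)})]_+$.

Let $K_1$ bound $\|\Lambda_1\|$ on vectors with entries in $[0,2]$, and let $K_2$ bound $\|\Lambda_2\|$ on vectors with entries in $[0,K_1]$. Choose a rational $K\ge\max\{2,K_1,K_2\}$ that bounds $\|\Lambda_0\|$ on vectors with entries in $[0,K_2]$.

Start with $z_0=\xi^{(0)}$, $p_1=1/2$, and all other coordinates zero. In round $n$, apply Theorem 2.7 with $r=r_n$ to $i=1,2,0$. The entries of $z_1$ and $z_2$ stay in $[0,K_1]$ and $[0,K_2]$. Since the layers are Lipschitz, the target of $z_0$ is $[L_{q_n,s_n}(x^{(n)})]_+ +O(r_n^3)$. This target lies in $[0,2]^d$, and its last coordinate lies in $[r_n/9,9r_n]$. So the hypotheses on the registers hold. Those on the pilots carry over to the next round, because $\sqrt{r_n}/2\le\sqrt{r_{n+1}}$.

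The round ends with $z_0=x^{(n+1)}=[L_{q_n,s_n}(x^{(n)})]_+ +O(r_n^3)$. Since $\xi^{(n+1)}\ge0$, taking positive parts does not increase the distance to it. So (7) holds and Lemma 2.8 continues the induction.

The output is $o=(z_0)_{\mathrm{acc}}-(z_0)_{\mathrm{rej}}$. Both coordinates move monotonically between their values in consecutive accurate vectors, and round $n$ takes time $O(H_n+1)$. Definition 2.1 follows. This completes part 1.

For part 2, a non-affine piecewise smooth $\phi$ that violates Assumption 2.2 is piecewise polynomial. It falls under one of the next two cases.

**Case 3: $\phi$ has a kink between affine pieces.** Let the slopes at the kink $c$ be $m_-\ne m_+$. For bounded $t$ and small $\delta>0$,

$$\phi(c+\delta t)=\phi(c)+\delta m_-t+\delta(m_+-m_-)[t]_+.$$

The function $t$ itself is obtained from a neuron inside a piece with nonzero slope. Thus (6) is exactly of the form (2) on any bounded set, and Case 2 applies.

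**Case 4: $\phi$ is a polynomial of degree $m\ge2$ on an interval.** The system (5) has the form (4) with $\kappa=1$, so it simulates $\mathcal M$ by the argument of Case 1.

We make it quadratic in the standard way [7, 11]. If it has degree $\Delta$, take all monomials of degrees $1,\dots,\Delta$ in its coordinates as variables. Their derivatives have degree at most $2\Delta-1$ in the old variables, and hence degree at most two in the new ones. Trajectories remain bounded, and initial states remain polynomial in $\operatorname{code}(w)$ and $4^{-|w|}$.

The translates of a polynomial of degree $m$ span all polynomials of degree at most $m$. On a bounded range, $t$ and $t^2$ are therefore linear combinations of functions $\phi(c+\delta t)$. By polarization, every quadratic system has the form (2) on a bounded set.

**Affine activation functions.** If $\phi$ is affine, then $h(t)$ is an affine function of $h(0)$. Let $\mathcal M$ accept the words that end in $1$ and reject all others. Fix a length $n$ and a sufficiently late time $t$. On words of length $n$, the output $o(t)$ is a polynomial in $\operatorname{code}(w)$ of degree at most $\deg E$. When these words are sorted by their codes, the last letter alternates. A simulation would thus require $2^n-1$ sign changes, which is impossible for large $n$. ∎

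### B.4 Proof of Corollary 2.10

Theorem 2.9 shows that rational networks decide all of $\mathsf P$ in polynomial time. Applied to a universal machine and the half-space $\{o\ge2/3\}$, it also proves part 2.

**Real weights give $\mathsf{P/poly}$.** Following [19], pad the advice strings to a known polynomial length, concatenate them, and let $\alpha\in[0,1]$ be the code of the resulting infinite word. Add an advice stack that does not count towards $H_n$ and whose operations do not change $\rho$. Add also an instruction that sets its coordinate to $\alpha$. This is an affine map with one real coefficient, so Lemma 2.4 applies with real weights.

The program first computes the polynomial number $m$ of letters that it has to read in order to obtain its advice. It writes $m$ letters onto a stack that it never pops. It then loads $\alpha$, pops $m$ letters from the advice stack, and runs the polynomial-time machine with this advice.

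Loading erases all earlier errors in the advice coordinate. An error that enters in the loading step or in a later step $l$ is amplified by at most $4^m\le4^{H_l}$. So the proof of Lemma 2.8 and Case 1 above remain valid.

**Upper bounds.** We use the following consequence of [18]. For a fixed polynomial differential equation whose solution stays in a fixed bounded set, the solution at time $t$ can be computed to $m$ bits in time polynomial in $t$ and $m$, given oracle access to the digits of the coefficients and of the initial value.

With $\psi=\phi(h)$, equation (1) becomes polynomial in $(h,\psi)$. Indeed, coordinatewise, $\dot\psi=(1-\psi^2)\dot h$ for tanh and $\dot\psi=\psi(1-\psi)\dot h$ for the sigmoid. The solutions are uniformly bounded, because $\phi$ is bounded and $E$ is bounded on $[0,1]^2$. For a rational network, we can therefore compute the sign of $o(t)$ at the polynomial deadline in polynomial time, and the language is in $\mathsf P$.

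For a real network, the same algorithm reads only polynomially many digits of finitely many constants. These digits serve as advice, so the language is in $\mathsf{P/poly}$. ∎
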